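# The Number of States Needed for a Qualitative Markov Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern showed that, up to any finite time $n$, the beliefs produced by a qualitative prior on runs are also produced by a qualitative Markovian prior. With $k$ possible worlds, their construction uses about $k^n$ states. We determine how far this can be improved. Every qualitative prior whose null events are closed under union can be simulated with $4k^{\lceil n/2\rceil}$ states. Some $\kappa$-ranking that rules out no history needs $k^{\lceil n/2\rceil-2}$ states, over every algebraic domain of plausibilities, totally ordered or not. Our main result is that exponential growth persists for an agent who remembers nothing but her current beliefs. For each $k\ge 92$, we construct a single AGM revision operator whose iteration is conditioning on a ranked prior, and which needs $\lfloor (k-36)/28\rfloor^{n/2-5}$ states for every $n$. In contrast, starting from a known world, every Katsuno–Mendelzon update operator and every distance-based revision operator needs at most $kn+1$ states. The operators of Forbus and Dalal, on three or more atoms, need at least $k(n-3)$.

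## 1 INTRODUCTION

One way to model belief change is to give the agent a prior on the possible histories of the world and let her condition it on what she observes. Such a prior is a very large object. Friedman and Halpern [1996] proposed to describe it by a qualitative Markov chain, in which the user supplies a plausibility for each transition and the plausibility of a history is the product of those of its transitions.

They also showed that, in one sense, nothing is lost by doing so. Their Theorem 4.4 says that for every qualitative prior and every $n$, some qualitative Markovian prior gives the same beliefs after every sequence of at most $n$ observations. The proof adds hidden information to the state. For an agent reasoning about a parked car, the state would record not only where the car is and how much fuel it holds, but everything that has happened to it so far. If the language distinguishes $k$ worlds, this takes about $k^n$ states.

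Since compactness was a main reason for making the Markov assumption, we would like to know how many of these states are needed. There are two reasons to hope that few are. First, the simulation has to reproduce only beliefs about the present, and may use any algebraic domain of plausibilities. A partially ordered domain can hold an unlimited amount of information, so counting the parameters of the chain proves nothing. Second, the standard theories of belief change make little use of history. In both AGM revision [Alchourrón, Gärdenfors, and Makinson 1985] and update [Katsuno and Mendelzon 1991a], the new beliefs are a function of the old beliefs and the observation. It is natural to expect such an agent to have a small Markov model, provided that she has a prior at all.

We show that neither hope is justified. Our results are summarized below. They concern qualitative Markov models over algebraic domains and, as in [Friedman and Halpern 1996], a fixed initial world. The definitions are in Section 2.

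| Beliefs to be simulated up to time $n$ | States that always suffice | States needed in the worst case |
|---|---|---|
| Qualitative prior (axioms A1–A3), $k\ge2$ | $4k^{\lceil n/2\rceil}$ | $k^{\lceil n/2\rceil-2}$ |
| AGM operator that has a ranked prior, $k\ge 92$ | $4k^{\lceil n/2\rceil}$ | $\lfloor (k-36)/28\rfloor^{n/2-5}$ |
| Update or distance-based revision | $kn+1$ | $k(n-3)$, for $k=8,16,32,\ldots$ |

The first row determines the answer up to a factor independent of $n$. The second row is our main result. The operator does not depend on $n$, and it differs from a distance-based operator only in how it breaks ties among seven worlds. Yet it needs exponentially many states, with an exponent that approaches the largest possible one as $k$ grows. Both exponential bounds hold even if transition plausibilities may change with time.

Section 2 reviews the framework, and Section 3 treats arbitrary priors. Section 4 constructs the revision operator. Section 5 treats update and distance-based revision. We describe related work in Section 6 and conclude in Section 7.

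## 2 MARKOVIAN SIMULATION

Let $S$ be a set of $k\ge2$ *worlds*, with a distinguished initial world $s_0$. Every subset of $S$ is a proposition. A *run* is an infinite sequence of worlds that has $s_0$ at time 0. For a *word* $u=u_1\ldots u_m\in S^m$, let $[u]$ be the set of runs that have $u_i$ at time $i$ for $1\le i\le m$. We put $u_0=s_0$. An *event* is a finite union of such sets.

A plausibility measure $\mathrm{Pl}$ maps events to a partially ordered set, sending $\emptyset$ to its least element $\bot$ and the set of all runs to its greatest element $\top\neq\bot$. We call $\mathrm{Pl}$ a *qualitative prior* if it satisfies the following axioms.

**A1.** If $A\subseteq B$, then $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$.

**A2.** If $A,B,C$ are pairwise disjoint, $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$, and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$, then $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.

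**A3.** If $\mathrm{Pl}(A)=\mathrm{Pl}(B)=\bot$, then $\mathrm{Pl}(A\cup B)=\bot$.

This is the definition in [Friedman and Halpern 1999]. The 1996 paper does not impose A3, but it holds in all the Markov models considered there. A prior is *ranked* if its values are totally ordered and the plausibility of a union is the maximum of the plausibilities. Ranked priors are qualitative. A prior is *positive* if $\mathrm{Pl}([u])>\bot$ for every word $u$.

Say that $B\subseteq E$ is *negligible in* $E$ if $\mathrm{Pl}(E\setminus B)>\mathrm{Pl}(B)$. We use three facts.

**N1.** If $B$ is negligible in $E$, $B'\subseteq B$, and $E\subseteq E'$, then $B'$ is negligible in $E'$.

**N2.** If $B$ and $C$ are negligible in $E$, then so is $B\cup C$.

**N3.** If $B_1,\ldots,B_j$ are each disjoint from $F$ and less plausible than $F$, then their union is less plausible than $F$.

N1 follows from A1. For disjoint $B$ and $C$, N2 restates A2, and N1 reduces the general case to this one. N3 follows from N1 and N2 with $E=F\cup B_1\cup\cdots\cup B_j$.

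An *observation* is a nonempty subset of $S$. Given observations $O_1,\ldots,O_m$, let $E$ be the event that the world at time $i$ is in $O_i$ for each $i$. A proposition $A$ is *believed after* $O_1,\ldots,O_m$ if the runs of $E$ whose world at time $m$ is outside $A$ form a negligible subset of $E$.

An *algebraic domain* is a partially ordered set $D$, with least and greatest elements $\bot$ and $\top$, and with commutative, associative, monotonic operations $\oplus$ and $\otimes$. We require that $\otimes$ distribute over $\oplus$, that
$$d\oplus\bot=d,\qquad d\oplus\top=\top,\qquad d\otimes\bot=\bot,\qquad d\otimes\top=d,$$
and that $d>d'$ and $e\ne\bot$ imply $d\otimes e>d'\otimes e$. This is Friedman and Halpern's definition, with the associativity of $\oplus$ and the unit law made explicit. It implies that $d\oplus d=d\otimes(\top\oplus\top)=d$, so $\oplus$ is the least upper bound. It also implies that a product of elements other than $\bot$ is not $\bot$. Probability and possibility do not satisfy these axioms literally, and we return to them in Remark 3.5.

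**Definition 2.1:** A *Markov model* consists of a finite set $Q$ of *states*, an initial state $q_0$, a labeling $\pi:Q\to S$ with $\pi(q_0)=s_0$, and transition plausibilities $t_{q,q'}$ in an algebraic domain, with $\bigoplus_{q'}t_{q,q'}=\top$ for every $q$. A path $q_0q_1\ldots q_m$ has plausibility $t_{q_0,q_1}\otimes\cdots\otimes t_{q_{m-1},q_m}$, and the plausibility of a set of paths of equal length is the $\oplus$-sum over its members. We require the resulting measure on runs of states to be qualitative. An event about worlds is identified with its inverse image under $\pi$.

The model *simulates* a prior *up to time* $n$ if the two believe the same propositions after every sequence of at most $n$ observations. ∎

We also simulate belief-change operators. We identify a belief set with the set $K\subseteq S$ of its models. Given an operator $\circ$ and observations $O_1,\ldots,O_m$, put $K_0=\{s_0\}$ and $K_i=K_{i-1}\circ O_i$. The operator believes $A$ after these observations if $K_m\subseteq A$.

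## 3 SIMULATING AN ARBITRARY PRIOR

### 3.1 The Upper Bound

The idea is to let the state remember the past during the first half of a history and predict the future during the second half. First we must move the prior into an algebraic domain. We do so with a version of the decomposition of choice functions into linear orders [Aizerman and Malishevski 1981]. We identify subsets of $S^n$ with events.

**Lemma 3.1:** *Let $\mathrm{Pl}$ be a qualitative prior, and let $V=\{u\in S^n:\mathrm{Pl}([u])>\bot\}$. There is a nonempty set $J$ of linear orders on $V$ such that, for $B\subseteq E\subseteq S^n$, the set $B$ is negligible in $E$ if and only if $E$ meets $V$ and, in every order in $J$, the first element of $E\cap V$ is outside $B$.*

**Proof:** If $E$ misses $V$, then $\mathrm{Pl}(E)=\bot$ by A3, and nothing is negligible in $E$. In particular, $V\neq\emptyset$. For $E$ meeting $V$, let $c(E)$ be the set of words of $E$ that are not negligible in $E$. Then $c(E)\subseteq V$. By N1 and N2, $B$ is negligible in $E$ exactly if it misses $c(E)$. Since $E$ is not negligible in itself, $c(E)\ne\emptyset$.

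Let $J$ consist of the enumerations $v_1,v_2,\ldots$ of $V$ in which $v_i\in c(R_i)$ for all $i$, where $R_i=S^n\setminus\{v_1,\ldots,v_{i-1}\}$. Every partial enumeration of this kind can be completed. It suffices to show that $c(E)$ is the set of first elements of $E\cap V$ in these orders.

If $v_i$ is the first element of $E\cap V$, then $E\subseteq R_i$, so $v_i\in c(E)$ by N1. Conversely, let $u\in c(E)$. Choose $v_1,v_2,\ldots$ outside $E$ for as long as possible. We reach a set $R_i\supseteq E$ with $c(R_i)\subseteq E$, so that $R_i\setminus E$ is negligible in $R_i$. If $u$ were also negligible in $R_i$, then N2 and A1 would give $\mathrm{Pl}(E\setminus\{u\})>\mathrm{Pl}([u])$, a contradiction. Hence we can take $v_i=u$. ∎

For a nonempty finite set $J$, let $D_J=\mathbb N^J\cup\{\infty\}$. We think of its elements as vectors of costs. The order is the reverse of the pointwise order, $\oplus$ is the pointwise minimum, $\otimes$ is addition, and $\bot=\infty$. This is an algebraic domain. When $|J|=1$, it is the domain of $\kappa$-rankings. Call a run of states *possible* if it uses no transition of cost $\infty$.

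**Lemma 3.2:** *Consider transition plausibilities in $D_J$ such that each row has minimum $0$. Suppose that there are finitely many possible runs, and that their total costs are finite and pairwise different in every coordinate. Then $B\subseteq E$ is negligible in $E$ if and only if $E$ contains a possible run and, in every coordinate, the cheapest run of $E$ is outside $B$. In particular, the measure is qualitative.*

**Proof:** In any one coordinate, every path can be continued at no cost. Thus $\mathrm{Pl}(E)$ is the pointwise minimum of the costs of the possible runs in $E$. Since there are no ties, the criterion follows. It is preserved by unions of sets $B$, which gives A2. A1 and A3 are immediate. ∎

**Theorem 3.3:** *Every qualitative prior is simulated up to time $n\geq1$ by a Markov model with at most $4k^{\lceil n/2\rceil}$ states.*

**Proof:** Take $V$ and $J$ from Lemma 3.1. For $v\in V$, let $\rho(v)\in\mathbb N^J$ list the positions of $v$ in the orders of $J$, counting from 0. Put $\rho(v)=\infty$ for the other words of length $n$. For a shorter word $x$, let $\rho(x)$ be the pointwise minimum of $\rho$ over the extensions of $x$ to length $n$. The empty word has value 0. Let $h=\lfloor n/2\rfloor$.

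There are two kinds of states. A *past* state is a word $x$ with $|x|\le h$ and $\rho(x)\neq\infty$, labeled by its last world. The empty word is the initial state and is labeled $s_0$. A *future* state is a word $y$ with $1\le|y|\le n-h$, labeled by its first world. The transitions are as follows.

- A past state $x$ with $|x|<h$ goes to a past state $xs$ at cost $\rho(xs)-\rho(x)$.
- A past state $x$ with $|x|=h$ goes to a future state $y$ of length $n-h$ at cost $\rho(xy)-\rho(x)$.
- A future state drops its first world at cost 0, unless it has length 1, in which case it loops at cost 0.

All other transitions cost $\infty$. Each row has minimum 0. The possible runs correspond bijectively to $V$: the run for $v$ spells $v$ at times $1,\ldots,n$ and has total cost $\rho(v)$. By Lemmas 3.1 and 3.2, this is a Markov model that simulates the prior. It has at most $2k^h+2k^{n-h}$ states. ∎

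### 3.2 The Lower Bound

The next lemma is what lets us handle all algebraic domains at once.

**Lemma 3.4:** *Let $x_1,\ldots,x_N$ be words of one length, let $y_1,\ldots,y_N$ be words of one length, and let $z$ be a word of length $|x_1y_1|$. Suppose that a Markov model satisfies*
$$\mathrm{Pl}([x_iy_i])\ \ge\ \mathrm{Pl}([z])\ >\ \mathrm{Pl}([x_iy_j])\qquad\text{for all } i\ne j.$$
*Then it has at least $N$ states.*

**Proof:** We may assume that $N\geq2$. Write $\otimes$ as juxtaposition, and put $p_{ij}=\mathrm{Pl}([x_iy_j])$ and $\theta=\mathrm{Pl}([z])$. Let $\theta'$ be the plausibility of the union of the events $[x_iy_j]$ with $i\ne j$. By N3, $\theta>\theta'$.

Split each path at time $|x_1|$. This gives
$$p_{ij}=\bigoplus_{q\in Q}f_{iq}\,g_{qj},\tag{1}$$
where $f_{iq}$ sums the paths that spell $x_i$ and end at $q$, and $g_{qj}$ sums the continuations from $q$ that spell $y_j$. Let $\Delta=p_{11}\cdots p_{NN}$. By distributivity, $\Delta$ is the sum, over all maps $\varphi:\{1,\ldots,N\}\to Q$, of the terms
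$$P_\varphi=\bigotimes_{l} f_{l,\varphi(l)}\,g_{\varphi(l),l}.$$

Suppose that $|Q|<N$. For each $\varphi$ there are $i\ne j$ with $\varphi(i)=\varphi(j)=q$. Regrouping $f_{iq}g_{qi}f_{jq}g_{qj}$ as $(f_{iq}g_{qj})(f_{jq}g_{qi})$, we get
$$P_\varphi\ \le\ p_{ij}\,p_{ji}\bigotimes_{l\ne i,j}p_{ll}\ \le\ \theta'\theta'\bigotimes_{l\ne i,j}p_{ll}.$$
Since $\theta\le p_{ii}$ and $\theta\le p_{jj}$, it follows that $\theta\theta P_\varphi\le\theta'\theta'\Delta$. This bound does not depend on $\varphi$, and $\oplus$ is the least upper bound. Therefore
$$\theta\theta\Delta\ \le\ \theta'\theta'\Delta\ \le\ \theta'\theta\Delta\ <\ \theta\theta\Delta,$$
where the last step uses $\theta\Delta\ne\bot$. This is a contradiction. ∎

**Remark 3.5:** The Markov assumption is used only through (1), so the lemma also holds if transition plausibilities depend on time. It holds for the other domains that Friedman and Halpern mention as well, provided that the measure is qualitative. For probabilities, $\theta>\theta'$ makes the matrix $(p_{ij})$ strictly diagonally dominant, so it has rank $N$, while (1) bounds its rank by $|Q|$. For vectors of probabilities, apply this in a coordinate where $\theta$ exceeds $\theta'$. For possibilities with max and min, each $i$ has a state $q$ with $f_{iq},g_{qi}\ge\theta$, and two indices cannot share one. The remaining steps in Theorems 3.6 and 4.1 use only A1 and A2, so both theorems extend to all these cases. ∎

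We cannot simply build the inequalities of Lemma 3.4 into the prior, since a simulation need not preserve comparisons between histories. We have to force them through beliefs about the present.

**Theorem 3.6:** *For all $k\ge2$ and $n\ge1$, there is a positive $\kappa$-ranking such that every Markov model simulating it up to time $n$ has at least $k^{\lceil n/2\rceil-2}$ states.*

**Proof:** Let $h=\lceil n/2\rceil-2$. We may assume that $h\ge1$. Let $m=2h+2$, so that $m+1\le n$. Identify $S$ with $\mathbb Z_k$, and let $\sigma(w)$ be the sum of the entries of $w\in S^m$. List $S^m$ in the following order:

1. the words $01xx$ with $x\in S^h$;
2. the words beginning with $00$, by decreasing number of nonzero entries;
3. the word $10\,0^{2h}$;
4. the words beginning with $11$, by increasing number of nonzero entries;
5. all remaining words.

Give a run in $[w\,\sigma(w)]$ the position of $w$ in the list as its rank, counting from 0. Give all other runs rank $k^m$.

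Suppose that $w$ precedes $w'$ and that they differ in exactly one place. Then $\sigma(w)\ne\sigma(w')$. Both $E=[w]\cup[w']$ and $[w']$ result from sequences of $m+1$ observations, the last of which is $S$. The prior believes $\{\sigma(w)\}$ after the first sequence and $\{\sigma(w')\}$ after the second. So in a simulating model, the runs of $E$ that avoid $\sigma(w)$ at time $m+1$ are negligible in $E$. By N1, so are the runs of $[w']$ that avoid $\sigma(w')$ at that time. These two sets cover $[w']$. By N2 and N1, the model has $\mathrm{Pl}([w])>\mathrm{Pl}([w'])$.

Changing one entry at a time, we find that for $x\ne y$ in $S^h$ the model orders the following words by plausibility:
$$01xx\ >\ 00xx\ \ge\ 00\,0^{2h}\ >\ 10\,0^{2h}\ >\ 11\,0^{2h}\ \ge\ 11xy\ >\ 01xy.$$
Lemma 3.4 now applies with $N=k^h$. ∎

## 4 REVISION CAN NEED EXPONENTIALLY MANY STATES

The prior of Theorem 3.6 was made for one value of $n$, and its agent must recall more than her current beliefs. We now remove both features.

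We use the standard representation of AGM revision [Katsuno and Mendelzon 1991b]. Suppose that each nonempty $K\subseteq S$ is assigned a total preorder $\le_K$ on $S$ whose minimal elements are exactly the members of $K$. Then the operator $K*O=\min(O,\le_K)$, with $\emptyset*O=O$, satisfies the AGM postulates.

**Theorem 4.1:** *Let $k\ge92$ and $b=\lfloor(k-36)/28\rfloor$. There is an AGM revision operator $*$ on $k$ worlds with the following properties.*

*(a) Some positive ranked prior has the same beliefs as $*$ after every finite sequence of observations.*

*(b) For every $n$, every Markov model that simulates $*$ up to time $n$ has at least $b^{\,n/2-5}$ states.*

The idea is as follows. An agent whose belief set contains two worlds can follow two histories side by side and check a local relation between them. If the check fails, her belief set collapses to one world. If it succeeds throughout, she ends by preferring one history to the other. We arrange that chains of these preferences place all the palindromes in a certain family above a fixed history, and all the other members below it. The agent never tests for palindromes, but by transitivity any model of her beliefs must.

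### 4.1 Tracks

There are seven *lanes*: $\alpha_0,\alpha_1,\alpha_2,\beta_0,\beta_1,\beta_2$, and $\delta$. Subscripts are read modulo 3. The worlds are $s_0$, an *exit* $e_\lambda$ for each lane $\lambda$, and the *cells*. A cell consists of a lane, a side (left or right), a parity (even or odd), and a symbol from $\{0,1,\ldots,b\}$. This makes $28b+36$ worlds. Any remaining worlds play no special role.

The following moves are *legal*:

- from $s_0$ to the odd left cell with symbol 0 in any lane;
- from a cell to any cell with the same lane and side and the opposite parity;
- from an even left cell to an odd right cell of the same lane, if both symbols are nonzero, and they are different in lane $\delta$ and equal in any other lane;
- from a right cell with symbol 0 to the exit of its lane.

A *track* is a word that starts from $s_0$, makes only legal moves, and ends at an exit. It is determined by its lane and its *content*, which is the sequence of its symbols
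$$\ell_p\ldots\ell_1\mid r_1\ldots r_{p'},$$
with the bar separating left cells from right cells. Here $p$ is even, $\ell_p=r_{p'}=0$, and $\ell_1,r_1\ne0$, so $p,p'\ge2$. The *contraction* of this content is
$$0\,\ell_p\ldots\ell_2\mid r_2\ldots r_{p'}\,0.$$

We define a relation $\triangleright$ on lanes and a relation $\Rightarrow$ on tracks. If $u$ and $v$ are tracks of equal length, in lanes $\lambda$ and $\mu$ respectively, then $u\Rightarrow v$ when one of the following rules applies.

| Rule | $\lambda\triangleright\mu$ | Condition on contents |
|---|---|---|
| 1 | $\alpha_i\triangleright\alpha_{i+1}$ | $v$ is the contraction of $u$ |
| 2 | $\beta_i\triangleright\alpha_j$ | $v$ is the contraction of $u$ |
| 3 | $\beta_{i+1}\triangleright\beta_i$ | $u$ is the contraction of $v$ |
| 4 | $\delta\triangleright\beta_i$ | $u$ is the contraction of $v$ |
| 5 | $\alpha_i\triangleright\delta$ | $u$ has no symbol other than 0 and 1 |

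Any two distinct lanes are related by $\triangleright$ in exactly one direction.

**Lemma 4.2:** *The relation $\Rightarrow$ has no cycles.*

**Proof:** No rule leads from an $\alpha$-lane to a $\beta$-lane. A cycle that avoids $\delta$ therefore uses only rule 1 or only rule 3. This is impossible, since contraction reduces the number of nonzero symbols.

Say that a track has a *mismatch at depth* $j$ if $\ell_j$ and $r_j$ exist and are nonzero and different. A track has a mismatch at depth 1 exactly if its lane is $\delta$. If $u\Rightarrow v$ by rule 3 or 4, a mismatch of $u$ at depth $j$ gives one of $v$ at depth $j+1$. If $u\Rightarrow v$ by rule 1 or 2, a mismatch of $u$ has depth $j\ge2$ and gives one of $v$ at depth $j-1$. So all tracks reached from lane $\delta$ by rules 1–4 have a mismatch. The only way back to $\delta$ is rule 5, which does not apply to such a track. ∎

We next show that $\Rightarrow$ can be checked locally. We designate certain ordered pairs $(s,t)$ of cells in different lanes as *conflicts*. Of two lanes related by one of rules 1–4, call the one that carries the contraction the *contracted* lane, and the other the *original* lane. For these two lanes, $(s,t)$ is a conflict in either of the following cases:

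(i) $s$ is in the original lane, $t$ is a left cell of the contracted lane, and $s$ is not a left cell with the same symbol as $t$;

(ii) $s$ is a right cell of the contracted lane, $t$ is in the original lane, and $t$ is not a right cell with the same symbol as $s$.

For lanes $\alpha_i$ and $\delta$, the pair $(s,t)$ is a conflict if $s$ is in $\alpha_i$, its symbol is neither 0 nor 1, and $t$ is in $\delta$. Two words $u$ and $v$ of equal length are *compatible* if no pair $(u_i,v_{i+1})$ or $(v_i,u_{i+1})$ is a conflict.

**Lemma 4.3:** *Let $u$ and $v$ be tracks of equal length, in lanes $\lambda$ and $\mu$ with $\lambda\triangleright\mu$. Then $u\Rightarrow v$ if and only if they are compatible.*

**Proof:** For rule 5, compatibility tests every symbol of $u$ except the last, which is 0.

For rules 1–4, let $w$ be the track in the original lane, with $p$ left cells. Let $\tilde w$ be the track in the contracted lane, with $\tilde p$ left cells. If the content of $\tilde w$ is the contraction of that of $w$, then by definition neither (i) nor (ii) occurs.

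Conversely, suppose that the tracks are compatible. Applying (i) to $(w_{\tilde p-1},\tilde w_{\tilde p})$ gives $p\ge\tilde p-1$. Applying (ii) to $(\tilde w_{\tilde p+1},w_{\tilde p+2})$ gives $p\le\tilde p+1$. All these entries are cells, since $\tilde w$ has at least two cells on each side. Both $p$ and $\tilde p$ are even, so they are equal. Now (i) and (ii) say that every symbol of $\tilde w$ except the first and the last is as in the contraction of $w$. The first and the last are 0 in every track. ∎

### 4.2 The Operator and Its Prior

Fix an injection $\eta$ from $S$ into the open interval $(0,1)$, and define
$$
\mathrm{dist}(s,t)=\begin{cases}
0&\text{if } s=t,\\
\eta(t)&\text{if $(s,t)$ is a conflict},\\
1&\text{if $(s,t)$ is a legal move to a cell},\\
2&\text{if $(s,t)$ is a legal move to an exit},\\
3+\eta(t)&\text{otherwise.}
\end{cases}
$$
For nonempty $K$, let $\mathrm{dist}(K,t)=\min_{s\in K}\mathrm{dist}(s,t)$, and let $\Lambda(K)$ be the set of lanes $\lambda$ with $\mathrm{dist}(K,e_\lambda)=2$. The preorder $\le_K$ orders worlds by their distance from $K$, with one exception. If $\triangleright$ is transitive on $\Lambda(K)$, then ties at distance 2 are broken by putting $e_\lambda$ before $e_\mu$ when $\lambda\triangleright\mu$. This is a total preorder with minimal set $K$, so it defines an AGM operator $*$.

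We now define the prior. There are finitely many tracks of each length. By Lemma 4.2, we can therefore assign a number $\tau(u)\in[0,1)$ to each track so that $u\Rightarrow v$ implies $\tau(u)<\tau(v)$. The *trace* of a word is the part after the last visit to $s_0$ (possibly at time 0), with consecutive repetitions deleted. Step $i$ of a word or run $u$ has *cost* $\mathrm{dist}(u_{i-1},u_i)$, unless this distance is 2 and the trace of $u_1\ldots u_i$ is a track $w$. In that case the cost is $2+\tau(w)$.

Compare sequences of costs lexicographically, with earlier steps having priority. Every nonempty event has a least cost sequence, because it is a finite union of sets $[u]$ and staying put costs 0. Take this sequence as the plausibility of the event, with smaller sequences more plausible, and add a value $\bot$ for the empty event. The result is a positive ranked prior.

**Proof of Theorem 4.1(a):** Fix observations $O_1,O_2,\ldots$. Let $R_m$ be the set of words in $O_1\times\cdots\times O_m$ with the least cost sequence. Let $L_m$ be the set of their last worlds, with $L_0=\{s_0\}$. The prior believes $A$ at time $m$ exactly if $L_m\subseteq A$. We must show that $L_{m+1}=L_m*O_{m+1}$.

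Since the order is lexicographic, $R_{m+1}$ consists of those words $ut$, with $u\in R_m$ and $t\in O_{m+1}$, whose last step is cheapest. Note also that a cost in $(0,1)$ or $(3,4)$ determines the world that the step enters.

*First, if $s_0\in L_m$, then $L_m=\{s_0\}$.* A step into $s_0$ costs $3+\eta(s_0)$ or 0. In the first case, all words of $R_m$ enter $s_0$. In the second, all of them stay put and $s_0\in L_{m-1}$, so the claim follows by induction.

*Second, if $u,v\in R_m$ end in cells of different lanes, then their traces have equal length, consist of legal moves from $s_0$, and are compatible.* The words $u$ and $v$ have the same costs. If $u_i$ and $v_i$ are cells of different lanes, the cost of step $i$ does not determine the world entered, and is not that of a legal move to an exit. So it is 0 or 1. Hence each of $u_{i-1}$ and $v_{i-1}$ is either $s_0$ or a cell in the same lane as its successor. By the first claim, if one is $s_0$, then both are. Going backwards, we see that the two words last left $s_0$ together, and since then have paused together and made legal moves together.

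If their traces were incompatible, then at some step $i$ of cost 1 we would have a conflict, say $(u_{i-1},v_i)$. The word $u_1\ldots u_{i-1}v_i$ would then satisfy the first $i$ observations and be cheaper than $u_1\ldots u_i\in R_i$. This is impossible, and the second claim follows.

Now let $d_0$ be the least distance from $L_m$ to a world of $O_{m+1}$. The terms $\tau$ affect only steps of distance 2, and keep their costs in $[2,3)$. So if $d_0\ne2$, both $L_{m+1}$ and $L_m*O_{m+1}$ consist of the worlds of $O_{m+1}$ at distance $d_0$.

If $d_0=2$, both are nonempty subsets of $\{e_\lambda\in O_{m+1}:\lambda\in\Lambda(L_m)\}$. We may therefore assume that $|\Lambda(L_m)|\geq2$. For $\lambda\in\Lambda(L_m)$, let $c_\lambda$ be the least cost of a legal move to $e_\lambda$ from a word of $R_m$. Suppose that $\lambda\triangleright\mu$ in $\Lambda(L_m)$, and let $ue_\lambda$ and $ve_\mu$ attain $c_\lambda$ and $c_\mu$. By the second claim, their traces are compatible tracks of equal length. By Lemma 4.3 and the choice of $\tau$, we have $c_\lambda<c_\mu$. Thus $\triangleright$ is transitive on $\Lambda(L_m)$ and agrees with the order of the costs. The prior and the operator select the same exit. ∎

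### 4.3 What a Simulation Must Know

Observing that the world lies on one of two histories at each time also allows the histories that switch between them. The following lemma disposes of these.

**Lemma 4.4:** *Let $u$ and $v$ be words of length $m$ with $u_m\ne v_m$, and let $O_i=\{u_i,v_i\}$. Suppose that a qualitative measure believes $\{u_m\}$ after $O_1,\ldots,O_m$. Suppose also that, for each $j<m$ with $u_j\ne v_j$, it believes $\{v_m\}$ after the same sequence with $O_j$ replaced by $\{v_j\}$. Then $\mathrm{Pl}([u])>\mathrm{Pl}([v])$.*

**Proof:** Let $E$ be the event determined by $O_1,\ldots,O_m$. The runs of $E$ that have $v_m$ at time $m$ are negligible in $E$. For each $j$ as in the statement, the runs of $E$ that have $v_j$ at time $j$ and $u_m$ at time $m$ are negligible in a subset of $E$, and hence in $E$. These sets cover $E\setminus[u]$. By N2, $\mathrm{Pl}([u])>\mathrm{Pl}(E\setminus[u])\ge\mathrm{Pl}([v])$. ∎

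**Proof of Theorem 4.1(b):** Let $\mathrm{Pl}$ be the measure of a model that simulates $*$ up to time $n$. We first show that, for tracks of length $m\le n$,
$$u\Rightarrow v\quad\text{implies}\quad \mathrm{Pl}([u])>\mathrm{Pl}([v]).\tag{2}$$
By Lemma 4.3, the tracks are compatible. So a move from a cell of one to the next world of the other has distance greater than 3. Moves along a track have distance 1, except for the last, which has distance 2. On the observations $O_i=\{u_i,v_i\}$, the operator therefore has $K_i=\{u_i,v_i\}$ for $1\le i<m$, and the tie-breaking rule gives $K_m=\{u_m\}$. If $O_j$ is replaced by $\{v_j\}$, then $K_i=\{v_i\}$ for all $i\ge j$. Lemma 4.4 gives (2).

The bound is trivial for $n\le10$, so assume that $n\ge11$. Let $p=2\lfloor(n-1)/4\rfloor$ and $h=p-3$. Then $2p+1\le n$ and $h\ge n/2-5>0$. For $x,y\in\{1,\ldots,b\}^h$, let $w(x,y)$ be the track in lane $\beta_0$ with content
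$$C_0=0\,1\,x_h\ldots x_1\,1\mid 1\,y_1\ldots y_h\,1\,0.$$
Its first $p$ worlds depend only on $x$, and its other $p+1$ worlds depend only on $y$. Let $C_i$ be the result of contracting $C_0$ $i$ times. For $1\le i\le h$, the symbols next to the bar in $C_i$ are $x_i$ and $y_i$. We write a track as a pair consisting of its lane and its content.

If $x=y$, rules 2 and 1 give
$$w(x,x)\Rightarrow(\alpha_1,C_1)\Rightarrow\cdots\Rightarrow(\alpha_{h+1},C_{h+1}).$$
The last track has content $0\ldots01\mid10\ldots0$ and does not depend on $x$. Call it $z$.

If $x\ne y$, let $j$ be least with $x_j\ne y_j$. Rules 5, 4, and 3 give
$$z\Rightarrow(\delta,C_j)\Rightarrow(\beta_{j-1},C_{j-1})\Rightarrow\cdots\Rightarrow(\beta_0,C_0)=w(x,y).$$
By (2), $\mathrm{Pl}([w(x,x)])>\mathrm{Pl}([z])>\mathrm{Pl}([w(x,y)])$ whenever $x\neq y$. By Lemma 3.4, the model has at least $b^h$ states. ∎

## 5 UPDATE AND DISTANCE-BASED REVISION

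The most familiar operators are much cheaper to simulate. An *update operator* [Katsuno and Mendelzon 1991a] assigns to each world $s$ a strict partial order $<_s$ with least element $s$, and sets $K\diamond O=\bigcup_{s\in K}\min(O,<_s)$. A *distance-based revision operator* [Lehmann, Magidor, and Schlechta 2001] selects the worlds of $O$ closest to $K$. Here the distance may be any nonnegative function on pairs of worlds that is zero exactly on the diagonal.

**Proposition 5.1:** *Every update operator and every distance-based revision operator is simulated up to time $n$ by a Markov model with $kn+1$ states.*

**Proof:** Use the states $(0,s_0)$ and $(i,s)$ for $1\le i\le n$ and $s\in S$, labeled by their second components. The states $(n,s)$ loop at cost 0. The only other transitions of finite cost lead from $(i,s)$ to $(i+1,t)$.

For revision, only the order of the distances matters, so take them to be integers in $\{0,\ldots,g-1\}$. Give this transition the rank $g^{\,n-1-i}$ times the distance from $s$ to $t$. The resulting $\kappa$-ranking compares words lexicographically by their sequences of distances. By induction on $m$, the cheapest words that satisfy the first $m$ observations end exactly in the worlds of $K_m$.

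For update, use $D_J$, where a coordinate in $J$ chooses a linear extension of $<_s$ for each state $(i,s)$ with $i<n$. In that coordinate, the transition costs $k^{\,n-1-i}$ times the position of $t$ in the chosen extension, counting from 0. Different possible runs have different costs, so Lemma 3.2 applies. In each coordinate, the cheapest run that satisfies the observations always moves to the first available world. It thus has $u_{i+1}\in\min(O_{i+1},<_{u_i})$ for $0\le i<m$. Conversely, every word with this property arises in some coordinate, since a minimal element of a set comes first in that set in some linear extension. The last worlds of these words form $K_m$. ∎

Linear growth cannot be avoided. Let $S$ be the set of truth assignments to a finite set of atoms. Forbus's [1989] update orders worlds by their Hamming distance from $s$, and Dalal's [1988] revision is based on Hamming distance. The two operators agree when $K$ is a singleton, which is the only case that we use.

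**Theorem 5.2:** *If there are at least three atoms, every Markov model that simulates Forbus's update or Dalal's revision up to time $n$ has at least $k(n-3)$ states.*

**Proof:** We show that each world $s$ labels at least $n-3$ states. It labels at least one, since $\{s\}$ is believed after observing $\{s\}$. So assume that $n\ge5$.

Number three of the atoms 1, 2, 3. Write $s\langle a\rangle$ and $s\langle ab\rangle$ for $s$ with the indicated atoms flipped. For distinct $a,b$ and $1\le i\le n-2$, let $W_i^{ab}$ be the word of length $n$ that consists of $i$ copies of $s$, then $s\langle a\rangle$, and then copies of $s\langle ab\rangle$.

Let $\{a,b,c\}=\{1,2,3\}$ and $i\le n-3$. Let $u=W_{i+1}^{ab}$, and let $v$ be $W_i^{bc}$ or $W_i^{cb}$. We check the hypotheses of Lemma 4.4. On the observations $\{u_j,v_j\}$, the agent stays at $s$ through time $i+1$. She then prefers $s\langle a\rangle$ to $s\langle bc\rangle$ (distance 1 against 2), next prefers $s\langle ab\rangle$ to $s\langle bc\rangle$ (1 against 3), and stays there. If she is forced onto $v$ at time $i+1$, she next prefers $s\langle bc\rangle$ to $s\langle a\rangle$ (1 against 2) and stays there. If she is forced onto $v$ later, she is already at $s\langle bc\rangle$. Hence $\mathrm{Pl}([u])>\mathrm{Pl}([v])$.

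The model therefore has the following chains of decreasing plausibility:
$$W_{i+2}^{12}>W_{i+1}^{32}>W_i^{12},\qquad W_{i+3}^{12}>W_{i+2}^{23}>W_{i+1}^{31}>W_i^{12}.$$
Write $W_i$ for $W_i^{12}$. Every integer greater than 1 is a sum of 2's and 3's, so $W_{n-2}$ is more plausible than each $W_i$ with $i\le n-4$. By N3,
$$\mathrm{Pl}([W_{n-2}])>\bigoplus_{i=1}^{n-4}\mathrm{Pl}([W_i]).\tag{3}$$

Let $U_i$ consist of the first $i+2$ worlds of $W_i$. An agent who observes $U_i$ exactly and then observes only $S$ continues to believe $\{s\langle12\rangle\}$. By N2, $[U_i]\setminus[W_i]$ is negligible in $[U_i]$. Since $\oplus$ is the least upper bound, $\mathrm{Pl}([U_i])=\mathrm{Pl}([W_i])$.

Now suppose that at most $n-4$ states are labeled $s$. Take any path that spells $W_{n-2}$, and cut out loops between times 1 and $n-2$ until no state repeats in that part. The new path spells $U_i$ for some $1\le i\le n-4$. It is at least as plausible as the old one, since we have only removed factors that are at most $\top$. So every path that spells $W_{n-2}$ is bounded by the right side of (3), and hence so is their sum. This contradicts (3). ∎

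## 6 RELATED WORK

The closest result is Theorem 4.4 of Friedman and Halpern [1996]. We know of no earlier improvement of its number of states, and of no earlier lower bound for it. Their representation of update by priors that postpone abnormalities [Friedman and Halpern 1999] is the source of the lexicographic orders in Sections 4.2 and 5.

Berger, Lehmann, and Schlechta [1999] characterize the operators on observation sequences that arise from rankings of histories, and observe that their semantics validates the AGM postulates. They too recover comparisons between histories from beliefs about the last world, by varying one observation at a time. Lemma 4.4 is an argument of this kind that needs only A1 and A2. Their concern is whether a ranking exists, whereas ours is the size of a Markov model for it. Liberatore [2023] compares the sizes of several representations of the agent's state in iterated revision. The objects represented there are orderings of worlds rather than priors on runs.

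Several of our techniques come from automata theory. Nondeterministic automata for binary languages of words of length $n$ have state complexity of order $2^{n/2}$ in the worst case and typically [Gruber and Holzer 2007]. Theorem 3.3 is a weighted form of the familiar construction that joins a tree of prefixes to a tree of suffixes. Lemma 3.4 is a form of the fooling-set method [Birget 1992; Glaister and Shallit 1996], for which repeated words and palindromes are standard examples. The exchange of two factors in its proof is the usual device for determinants over commutative semirings [Reutenauer and Straubing 1984].

If a prior may rule out histories, a lower bound follows directly from these results on automata, by encoding a language in the set of possible histories. Our priors are positive, so that argument gives nothing. The work lies in forcing a fooling set through beliefs alone, and in doing so with an operator that remembers only its belief set.

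## 7 DISCUSSION

Friedman and Halpern concluded from their simulation theorem that postulates of the usual kind cannot tell Markovian priors from arbitrary ones. Our results show that this conclusion depends on letting the state space grow with the horizon. No finite Markov model reproduces Forbus's update or Dalal's revision on three atoms for all time.

The results also separate the two parts of the Markov assumption. Update and distance-based revision need extra states only because transition plausibilities are required to be constant in time, and a clock is enough to repair this. The operator of Theorem 4.1 conflicts with independence itself. Its agent needs only $k$ bits of memory, but a model of her beliefs needs exponentially many states to separate the past from the future at a single moment. All our lower bounds use only that the model believes whatever the simulated agent believes, so allowing the model additional beliefs does not help.

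Two questions remain. For AGM operators that have a ranked prior, the worst-case growth of the number of states per step lies between about $\sqrt{k/28}$ and $\sqrt k$. We do not know its exact value, or the least $k$ at which exponential growth occurs. It would also be useful to have a postulate that covers both update and distance-based revision and guarantees a Markov model of polynomial size. Theorem 4.1 shows that the AGM postulates, even together with the existence of a ranked prior, do not.
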